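# A short proof of posterior and selection consistency for pseudo-Huber regression with serially correlated errors and predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Khare and Michailidis (2024) gave three consistency theorems for generalized Bayesian regression with the scaled pseudo-Huber (SPH) loss. They concern the posterior mode and the full posterior under a ridge prior, and strong selection consistency under a spike-and-slab prior. This paper derives all three from one lower bound on the empirical loss. The loss is bounded below by a sublinear function minus a constant, and that function is controlled by one use of Gaussian concentration on a net of fixed mesh. The selection theorem then follows from a single estimate valid for every wrong sparsity pattern. The errors need no moments and no mixing, and the extra assumption previously imposed for the full ridge posterior is removed.

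## 1 Introduction

Regression data collected over time are often both dependent and contaminated by gross errors. A loss that grows only linearly, such as that of Huber (1964), limits the influence of such errors. Exponentiating the negative loss and multiplying by a prior gives a *generalized posterior* (Bissiri et al., 2016), which needs no model for the errors.

We study this posterior for the regression

$$y_i=x_i^T\beta_0+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $\beta_0\in\mathbb R^p$ and $p$ grows with $n$. The predictors and the errors may each be serially dependent, but the two sequences are independent of each other. The loss is the SPH loss of Chakraborty, Khare and Michailidis (2024), henceforth CKM:

$$\ell(t)=\alpha\sqrt{1+\alpha^2}\left(\sqrt{1+t^2/\alpha^2}-1\right). \tag{2}$$

We first review earlier work. Huber-type estimators are usually analyzed by bounding the gradient at $\beta_0$ and, separately, proving local strong convexity (Negahban et al., 2012; Sun et al., 2020). Tsakonas et al. (2014) and d'Orsi et al. (2021) follow this route for Gaussian designs with independent rows. The latter require only that a fraction of the errors be bounded, and they point out a connection with $\ell_1$–$\ell_2$ distortion. We borrow from this work the idea of conditioning on the errors and counting inliers. For spike-and-slab quasi-posteriors, Atchadé and Bhattacharyya (2018) obtain selection consistency from conditions on restricted curvature, third derivatives and the optima of submodels.

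The only proof we know of the theorems considered here is that of CKM. It uses separate covering arguments for the gradient, the Hessian, the sample covariance and the posterior tails. For selection, it establishes consistency of the mode within submodels and treats four classes of sparsity patterns in turn.

The *first contribution* of this paper is Proposition 1, which replaces all of these covering arguments. We bound the Taylor remainder of the loss below by a multiple of $|t|$ minus a constant, rather than by a multiple of $t^2$. Together with the gradient term, this gives one convex, positively homogeneous random function. Controlling it on a sphere controls it everywhere, so no localization is needed. On the sphere we use the concentration-and-net argument from Milman's (1971) proof of Dvoretzky's theorem.

The *second contribution* is a direct passage from this bound to the three theorems. For the ridge posterior we use a dilation argument familiar from the study of log-concave measures (see, e.g., Klartag, 2007). For selection we integrate the bound coordinate by coordinate, without using any submodel mode. The normalizing constant is bounded by Jensen's inequality, as in Castillo et al. (2015), and patterns are summed by Hamming distance, as in CKM.

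Section 2 states the bound and specifies the priors. Section 3 states the theorems. All proofs are in the Supplement, which quotes only two textbook results.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For $S\subseteq\{1,\dots,p\}$, $\mathbb R^S$ is the space of vectors vanishing outside $S$, with $|S|$-dimensional Lebesgue measure (a unit mass if $S=\emptyset$). Probability and expectation under (1) are $P_0$ and $E_0$. Dependence on $n$ is usually suppressed.

## 2 A lower bound for SPH based generalized Bayesian regression

Define the convex function

$$F(u)=\sum_{i=1}^n\big\{\ell(\epsilon_i-x_i^Tu)-\ell(\epsilon_i)\big\}.$$

The generalized likelihood of $\beta$ is proportional to $e^{-F(\beta-\beta_0)}$.

As in CKM, the predictors form a centered stationary Gaussian sequence, independent of the errors. Their autocovariances $\Gamma(h)=\operatorname{Cov}(x_i,x_{i+h})$ satisfy

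$$\Gamma(0)\succeq\kappa_1I,\qquad \sum_{h=0}^{n-1}\|\Gamma(h)\|\le\kappa_2, \tag{3}$$

for positive constants $\kappa_1,\kappa_2$. For $\theta\in(0,1]$, let $\mathcal E$ be the event that $|\epsilon_i|\le\alpha$ for at least $\theta n$ indices $i$.

**Proposition 1.** *Assume (3) and $\alpha\ge1$. There is a constant $c>0$, depending only on $\theta,\kappa_1,\kappa_2$, with the following property. Fix a nonempty $S\subseteq\{1,\dots,p\}$ and $0<r\le\alpha$. Conditionally on any error vector in $\mathcal E$,*

$$F(u)\ge c\,nr\|u\|-nr^2\qquad\text{for all }u\in\mathbb R^S, \tag{4}$$

*except with probability at most $2\cdot9^{|S|}\exp(-c\,nr^2/\alpha^2)$.*

### 2.1 Specification of the prior distributions

*(1) The ridge prior* has density proportional to $e^{-\tau^2\|\beta\|^2}$, with $\tau^2>0$. The posterior $\Pi_{ridge}(\cdot\mid Y)$ is proper and strictly log-concave. Its unique mode is denoted by $\hat\beta$.

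*(2) The spike-and-slab prior* makes each coordinate active with probability $q$, independently. Active coordinates have slab density $\phi$, and the others are zero. Write $w=q/(1-q)$. When attention is restricted to patterns $s\subseteq\{1,\dots,p\}$ with $|s|\le K$, the posterior is

$$\Pi_{SS}(s\mid Y)=\frac{Z_s}{\sum_{|s'|\le K}Z_{s'}},\qquad Z_s=w^{|s|}\int_{\mathbb R^s}e^{-F(\beta-\beta_0)}\prod_{j\in s}\phi(\beta_j)\,d\beta. \tag{5}$$

We allow any positive, continuous, bounded and integrable $\phi$. This includes the Gaussian slab of CKM, however it is normalized.

## 3 Theoretical guarantees for SPH regression

The theorems are numbered as in CKM. As there, $\alpha=\alpha_n$ is deterministic.

### 3.1 Consistency in the $p=o(n)$ setting

- **Assumption A1.** $p\to\infty$, $p=o(n)$ and $\alpha\ge1$.
- **Assumption A2.** The predictors are as in Section 2, with $\kappa_1,\kappa_2$ independent of $n$.
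- **Assumption A3.** $P_0(\mathcal E)\to1$ for some fixed $\theta>0$.
- **Assumption A4.** $\tau^2\|\beta_0\|=O(\alpha\sqrt{np})$.

Assumptions A1, A2 and A4 follow at once, for large $n$, from their namesakes in CKM. When $\alpha\to\infty$, as CKM assume, A3 holds in each of the following situations.

- *The errors have a common marginal law that does not depend on $n$.* By Markov's inequality, $P_0(\mathcal E^c)\le2P_0(|\epsilon_1|>\alpha)\to0$ for $\theta=1/2$. The dependence among the errors is arbitrary.

- *The marginal law varies with $n$, subject to the conditions used by CKM.* Let $g(t)=E[Z^2(1+t^2+Z^2/\kappa_1)^{-3/2}]$ with $Z$ standard normal. CKM take $M_1=E_0g(\epsilon_1)$ to be a positive constant, and their dependence assumption serves to give $\operatorname{Var}\sum_ig(\epsilon_i)=O(n)$. By Chebyshev's inequality, $n^{-1}\sum_ig(\epsilon_i)\ge M_1/2$ with probability tending to one. Since $g(t)\le\min(1,|t|^{-3})$, the fraction of errors in $[-\alpha,\alpha]$ is then at least $M_1/2-\alpha^{-3}$. It is enough here that $M_1$ stay bounded away from zero.

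**Theorem 1** (Posterior mode consistency with a ridge prior). *Under A1–A4, there is a constant $\tilde M$ such that*

$$P_0\Big(\|\hat\beta-\beta_0\|>\tilde M\alpha\sqrt{p/n}\Big)\to0 .$$

The same assumptions and the same constant serve for the whole posterior.

**Theorem 2** (Posterior distribution consistency with a ridge prior). *Under A1–A4,*

$$E_0\,\Pi_{ridge}\Big(\|\beta-\beta_0\|>\tilde M\alpha\sqrt{p/n}\ \Big|\ Y\Big)\to0 .$$

*Remark.* CKM require $p\log p=o(n)$ in both theorems. For Theorem 2 they add an Assumption A5, consisting of a finite first moment for the errors, a further bound on $\tau^2$, and a lower eigenvalue bound for the covariance of the stacked predictors. None of these conditions is needed.

### 3.2 Sparsity selection consistency in a high-dimensional setting

Let $s_0$ be the support of $\beta_0$. Following CKM, $s_0$ does not change with $n$. Their proof treats the nonzero coefficients as constants. We need only that the absolute values of these coefficients lie in a fixed interval $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$.

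- **Assumption B1.** $p\to\infty$, $\alpha\to\infty$ and $\alpha^{2+\delta}\log p=o(n)$ for some $\delta>0$.
- **Assumption B2.** The predictors satisfy A2.
- **Assumption B3.** The errors satisfy A3.
- **Assumption B4.** $q=p^{-\alpha^{2+\delta}}$, and $\phi$ does not depend on $n$.

**Theorem 3** (Strong selection consistency with a spike-and-slab prior). *Assume B1–B4. Let $K=K_n>0$ satisfy $K\ge|s_0|$ and $K\log p=o(n)$. Then*

$$\Pi_{SS}(s_0\mid Y)\xrightarrow{P_0}1 .$$

*More precisely, $1-\Pi_{SS}(s_0\mid Y)=O_{P_0}(p\sqrt q)$.*

*Remark.* CKM restrict to patterns of size at most $K=n/(\log\max(n,p))^{1+\delta}$, a class that must contain $s_0$ for the statement to make sense. This choice is covered because $K\log p\le n/(\log n)^\delta$. Their $m$-dependence or mixing condition gives the variance bound used in Section 3.1, and hence B3. Thus Theorem 3 contains their theorem.

*Remark.* Two steps of the original argument need more justification than is given there. Bernstein's inequality is applied to serially dependent sums on the basis of a variance bound. Also, a factor $n$ is dropped from the quadratic upper bound for the loss on the true pattern. The present proof relies on neither step.

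## 4 Concluding Remarks

The ridge and spike-and-slab results come from the same inequality (4), with different choices of $S$ and $r$. The argument uses only that the loss is convex, has slope $O(\alpha)$, and has a second derivative that is bounded above everywhere and bounded away from zero on $[-2\alpha,2\alpha]$. Like the theory in CKM, it does not cover hyperpriors on $\alpha$ or $q$.

## References

Atchadé, Y. and Bhattacharyya, A. (2018). An approach to large-scale quasi-Bayesian inference with spike-and-slab priors. arXiv:1803.10282.

Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* **78**, 1103–1130.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43**, 1986–2018.

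Chakraborty, S., Khare, K. and Michailidis, G. (2024). A generalized Bayesian approach for high-dimensional robust regression with serially correlated errors and predictors. arXiv:2412.05673.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *Proc. ICML*. arXiv:2009.14774.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Klartag, B. (2007). A central limit theorem for convex sets. *Invent. Math.* **168**, 91–131.

Milman, V. D. (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* **5**, 288–295.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* **27**, 538–557.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115**, 254–265.

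Tsakonas, E., Jaldén, J., Sidiropoulos, N. D. and Ottersten, B. (2014). Convergence of the Huber regression M-estimate in the presence of dense outliers. *IEEE Signal Process. Lett.* **21**, 1211–1214.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

---

# Supplement

## S.1 Technical Developments for Section 2

We use two standard facts.

**(F1)** If $z$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $P(|f(z)-Ef(z)|>t)\le2e^{-t^2/(2L^2)}$ for $t>0$ (Boucheron et al., 2013, Theorem 5.6).

**(F2)** The unit sphere of an $m$-dimensional Euclidean space contains a $1/4$-net with at most $9^m$ points (Vershynin, 2012, Lemma 5.2).

Differentiating (2) gives

$$\ell'(t)=\frac{\sqrt{1+\alpha^2}\;t}{\sqrt{\alpha^2+t^2}},\qquad \ell''(t)=\frac{\sqrt{1+\alpha^{-2}}}{(1+t^2/\alpha^2)^{3/2}}.$$

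Hence, for $\alpha\ge1$,

$$|\ell'|\le\sqrt2\,\alpha,\qquad 0<\ell''\le2,\qquad \ell''(t)\ge5^{-3/2}>\tfrac1{12}\ \text{ for }|t|\le2\alpha. \tag{S.1}$$

**Proof of Proposition 1.** Fix an error vector in $\mathcal E$. By independence, this does not change the law of the predictors.

*A sublinear minorant.* Taylor's formula gives

$$\ell(\epsilon_i-t)-\ell(\epsilon_i)+\ell'(\epsilon_i)t=\int_0^\infty(|t|-y)_+\,\ell''(\epsilon_i-y\operatorname{sgn}t)\,dy .$$

The integral is always nonnegative. If $|\epsilon_i|\le\alpha$, then (S.1) and $r\le\alpha$ show that it is at least

$$\frac1{12}\int_0^r(|t|-y)\,dy=\frac{r|t|}{12}-\frac{r^2}{24}.$$

Summing over $i$, we obtain $F(u)\ge N(u)-nr^2$, where

$$N(u)=\sum_{i=1}^n\psi_i(x_i^Tu),\qquad \psi_i(t)=\frac r{12}\mathbf 1\{|\epsilon_i|\le\alpha\}\,|t|-\ell'(\epsilon_i)\,t .$$

Each $\psi_i$ is $2\alpha$-Lipschitz, and $N$ is subadditive and positively homogeneous. It remains to show that $N(u)\ge cnr\|u\|$ on $\mathbb R^S$.

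*One direction.* Give $\mathbb R^S$ the Euclidean norm $\|u\|_\Gamma=(u^T\Gamma(0)u)^{1/2}\ge\sqrt{\kappa_1}\|u\|$, and let $\mathbb S$ be its unit sphere. For $v\in\mathbb S$, each $x_i^Tv$ is standard normal. So $N(v)$ has mean

$$\mu=\frac r{12}\sqrt{\frac2\pi}\;\#\{i:|\epsilon_i|\le\alpha\}\ \ge\ \frac{\theta nr}{16},$$

which does not depend on $v$.

The vector $(x_i^Tv)_{i\le n}$ has the law of $\Sigma^{1/2}z$, where $z$ is standard Gaussian and $\Sigma_{ij}=v^T\Gamma(j-i)v$. By (3), every absolute row sum of the symmetric matrix $\Sigma$ is at most $2\kappa_2\|v\|^2\le2\kappa_2/\kappa_1$, and hence so is $\|\Sigma\|$. Thus $N(v)$ is distributed as an $L$-Lipschitz function of $z$, with $L^2=4\alpha^2n\cdot2\kappa_2/\kappa_1$. Set

$$c=\min\Big\{2^{-16}\theta^2\kappa_1/\kappa_2,\ \theta\sqrt{\kappa_1}/48\Big\}.$$

By (F1), $|N(v)-\mu|\le\mu/4$ except with probability at most $2\exp(-cnr^2/\alpha^2)$.

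*All directions.* By (F2) and a union bound, $3\mu/4\le N\le5\mu/4$ on a $1/4$-net of $\mathbb S$, except with the probability stated in the proposition. On this event let $N^*=\max_{\mathbb S}N>0$. Given $u\in\mathbb S$, choose a net point $v$ with $\|u-v\|_\Gamma\le1/4$. Sublinearity gives

$$\tfrac34\mu-\tfrac14N^*\le N(v)-N(v-u)\le N(u)\le N(v)+N(u-v)\le\tfrac54\mu+\tfrac14N^* .$$

The upper bound yields $N^*\le5\mu/3$. The lower bound then yields $N\ge\mu/3$ on $\mathbb S$. By homogeneity, $N(u)\ge\frac\mu3\|u\|_\Gamma\ge cnr\|u\|$ for all $u\in\mathbb R^S$. $\square$

## S.2 Proofs of the Consistency Results in Section 3

### S.2.1 Proof of Theorem 1

The posterior density of $u=\beta-\beta_0$ is proportional to $e^{-Q(u)}$, where

$$Q(u)=F(u)+\tau^2\|u\|^2+2\tau^2\beta_0^Tu .$$

The function $Q$ is convex, and $Q(0)=0$.

Put $r=M\alpha\sqrt{p/n}$. By A4, we can fix $M\ge2$ so large that $cM^2\ge3$ and $2\tau^2\|\beta_0\|\le cnr/2$. By A1, $r\le\alpha$ for large $n$. Apply Proposition 1 with $S=\{1,\dots,p\}$. Outside an event of probability at most $P_0(\mathcal E^c)+2(9e^{-3})^p\to0$,

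$$Q(u)\ge\tfrac c2\,nr\|u\|-nr^2\ge nr^2\qquad\text{whenever }\|u\|\ge R:=4r/c. \tag{S.2}$$

Since $Q(\hat\beta-\beta_0)\le Q(0)=0$, this forces $\|\hat\beta-\beta_0\|<R$. Take $\tilde M=4M/c$. $\square$

### S.2.2 Proof of Theorem 2

Convexity and $Q(0)=0$ give $Q(u/2)\le Q(u)/2$. On the event (S.2), therefore, $Q(u)\ge Q(u/2)+nr^2/2$ for $\|u\|\ge R$. Hence

$$\int_{\|u\|\ge R}e^{-Q(u)}du\le e^{-nr^2/2}\int_{\mathbb R^p}e^{-Q(u/2)}du=2^pe^{-nr^2/2}\int_{\mathbb R^p}e^{-Q(u)}du .$$

As $nr^2\ge4p$, the posterior mass of $\{\|u\|\ge R\}$ is at most $(2e^{-2})^p\to0$. Off the event (S.2), whose probability tends to one, this mass is at most 1. Taking expectations proves the theorem. $\square$

### S.2.3 Proof of Theorem 3

Let $k=|s_0|$ and $\lambda=\log(1/q)=\alpha^{2+\delta}\log p$. By B1, $\lambda\to\infty$ and $\lambda=o(n)$. For a pattern $s\ne s_0$ with $|s|\le K$, write

$$a=|s\setminus s_0|,\qquad b=|s_0\setminus s|,\qquad d=a+b .$$

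Then $1\le d\le2K$, $|s|=k+a-b$ and $|s\cup s_0|\le(k+1)d$. Sums over $s$ below run over these patterns. Since $s$ is determined by its symmetric difference with $s_0$,

$$\sum_st^{d}\le(1+t)^p-1\le e^{pt}-1\qquad(t>0). \tag{S.3}$$

All constants, and all thresholds for "large $n$", are independent of $s$.

*The loss on wrong patterns.* For each $s$, apply Proposition 1 with $S=s\cup s_0$ and

$$r=\min\big\{\alpha,\ \sqrt{\lambda d/(2n)}\big\}.$$

This choice gives

$$\frac{nr^2}{\alpha^2}\ge\omega\,d\log p,\qquad\text{where }\ \omega=\min\Big\{\frac n{2K\log p},\ \frac{\alpha^\delta}2\Big\}\to\infty. \tag{S.4}$$

For large $n$, the conditional failure probability is therefore at most $2\cdot9^{(k+1)d}p^{-c\omega d}\le p^{-2d}$. By (S.3), inequality (4) holds for all $s$ simultaneously, outside an event of probability at most $P_0(\mathcal E^c)+e^{1/p}-1\to0$. We work on the event where it holds.

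By definition, $nr^2\le\lambda d/2$. For large $n$ we also have $nr^2\ge|s|$ by (S.4), and $nr^2\ge\lambda/2$ because $\lambda=o(n)$. Let $\beta\in\mathbb R^s$ and $u=\beta-\beta_0\in\mathbb R^S$. Then $\sqrt{|s|}\,\|u\|\ge\sum_{j\in s}|u_j|$ and $\|u\|\ge\beta_{\min}\sqrt b\ge\beta_{\min}b/\sqrt{k+1}$. Consequently,

$$nr\|u\|\ge\sqrt n\sum_{j\in s}|u_j|\qquad\text{and}\qquad nr\|u\|\ge\frac{\beta_{\min}}{\sqrt{2(k+1)}}\;b\sqrt{n\lambda}.$$

Inserting the average of these two bounds into (4) gives, for a constant $c_1>0$,

$$F(u)\ge\frac c2\sqrt n\sum_{j\in s}|u_j|+c_1b\sqrt{n\lambda}-\frac{\lambda d}2 .$$

*The weight of a wrong pattern.* Use this bound in (5), bound $\phi$ by its supremum, and integrate each coordinate. With $\rho=4w\|\phi\|_\infty/(c\sqrt n)$, we get

$$Z_s\le\rho^{|s|}e^{\lambda d/2-c_1b\sqrt{n\lambda}}=\rho^k\big(\rho e^{\lambda/2}\big)^a\big(\rho^{-1}e^{\lambda/2-c_1\sqrt{n\lambda}}\big)^b .$$

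For large $n$, both quantities in parentheses are at most $e^{-\lambda/2}=\sqrt q$. For the first, this holds because $\rho\le q$. For the second, it holds because $\lambda$ and $\log(1/\rho)=\lambda+\frac12\log n+O(1)$ are both $o(\sqrt{n\lambda})$. Thus

$$Z_s\le\rho^k\,q^{d/2}. \tag{S.5}$$

*The weight of the true pattern.* Let $U$ be uniform on the cube $[-n^{-1/2},n^{-1/2}]^{s_0}\subset\mathbb R^{s_0}$, and let $E_U$ average over $U$ only. By (S.1),

$$F(U)\le-\sum_i\ell'(\epsilon_i)x_i^TU+\sum_i(x_i^TU)^2 .$$

The coordinates of $U$ are independent and centered, so

$$E_UF(U)\le T:=\frac1n\sum_{i=1}^n\sum_{j\in s_0}x_{ij}^2 .$$

Since $E_0T\le k\kappa_2$, we have $T=O_{P_0}(1)$. Let $\phi_*=\min_{|t|\le\beta_{\max}+1}\phi(t)>0$. Restricting the integral in (5) to the cube centered at $\beta_0$ and applying Jensen's inequality gives

$$Z_{s_0}\ge\Big(\frac{2w\phi_*}{\sqrt n}\Big)^kE_Ue^{-F(U)}\ge c_2\,\rho^ke^{-T}, \tag{S.6}$$

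where $c_2=\big(c\phi_*/(2\|\phi\|_\infty)\big)^k$.

*Summation.* Combining (S.3), (S.5) and (S.6), with probability tending to one,

$$1-\Pi_{SS}(s_0\mid Y)\le\sum_s\frac{Z_s}{Z_{s_0}}\le c_2^{-1}e^T\big(e^{p\sqrt q}-1\big).$$

Finally, $p\sqrt q=p^{1-\alpha^{2+\delta}/2}\to0$. The right side is therefore $O_{P_0}(p\sqrt q)$ and tends to zero in probability. $\square$
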